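\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\eps}{\bm{\varepsilon}}

\theoremstyle{plain}
\newtheorem{con}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Consistency of MDL for High-Dimensional Variable Selection:\\
A Proof from One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum description length (MDL) principle leads to a simple criterion for
selecting variables in a linear model with more predictors than observations.
Wei, Wong and Lee showed that this criterion is consistent. The usual proofs of
such results treat underfitted and overfitted models separately, and rest on
uniform bounds for chi-square variables. This paper gives a short proof that
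needs neither. One Gaussian integral bounds the probability that any given model
beats the true one, and the binomial theorem adds up these bounds. A few more
lines allow the size of the true model to grow.
\end{abstract}

\noindent\textbf{\emph{Index Terms}}--- Chernoff bound, extended BIC,
minimum description length, selection consistency

\section{Introduction}
\label{sec:introduction}

The minimum description length (MDL) principle \cite{rissanen} chooses among
statistical models by asking which one compresses the data best. Wei, Wong and
Lee \cite{wwl} used it to derive a variable selection criterion for
high-dimensional regression. Their main theorem says that the criterion finds
the true model with probability tending to one. The purpose of this paper is to
prove that theorem more simply.

The setting is the linear model
\begin{equation}
  \bm{y}=\bm{\mu}+\eps,\qquad \bm{\mu}=\bm{X}\bm{\beta},\qquad
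  \eps\sim N(\bm{0},\sigma^2\bm{I}_n),
  \label{model}
\end{equation}
with a non-random $n\times p$ design matrix $\bm{X}$ and a fixed, unknown
$\sigma^2>0$. Each of $p$, $\bm{X}$ and $\bm{\beta}$ may change with $n$, and $p$
may be much larger than $n$. One wishes to recover the true model
$S_0=\{i:\beta_i\neq0\}$.

The criterion involves the logarithm of a residual sum of squares. Earlier proofs
linearize this logarithm, and must then control several random terms uniformly
over the candidate models. We instead move the penalty inside the logarithm, where
it becomes a deterministic factor. The comparison of any model with $S_0$ then
reduces to the sign of a sum of $n$ independent terms, whose exponential moment
can be written down exactly.

Below we first recall the criterion and earlier work. We then state the theorem,
describe the proof, and consider true models of growing size. Complete proofs are
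in the appendix.

\section{A Brief Description of the Criterion and Earlier Proofs}
\label{sec:bg}

For $S\subseteq\{1,\ldots,p\}$, let $\bm{P}_S$ be the orthogonal projection onto
the span of the columns of $\bm{X}$ indexed by $S$. These columns need not be
linearly independent. Put
$$
  \RSS_S=\|\bm{y}-\bm{P}_S\bm{y}\|^2
  \qquad\text{and}\qquad
  \delta(S)=\|\bm{\mu}-\bm{P}_S\bm{\mu}\|^2 .
$$
The criterion of \cite{wwl} is
\begin{equation}
  \MDL(S)=\frac n2\log\left(\frac{\RSS_S}{n}\right)+\frac{|S|}{2}\log n+|S|\log p .
  \label{eqn:mdl}
\end{equation}
Its three terms are code lengths for the residuals, the coefficients and the
selected indices. It is equivalent to the modified BIC of \cite{bogdan}, in the
form studied in \cite{szulc}, and is close to the extended BIC of \cite{chen}.

The proof in \cite{wwl} follows Chen and Chen \cite{chen} and Luo and Chen
\cite{luo}. It starts from an asymptotic formula for chi-square tails and a lemma
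on sums of such tails. For $S\not\supseteq S_0$, it splits $\RSS_S-\RSS_{S_0}$
into four terms and proves two maximal inequalities to show that $\delta(S)$
dominates. For $S\supset S_0$, it proves a third maximal inequality, this time
with a sharp constant. Both cases then use the law of large numbers for
$\RSS_{S_0}$ and linearize the logarithm. Rossell \cite{rossell}, who also obtains
concentration rates for normalized criteria, bounds one model at a time and then
sums, as we do. His analysis keeps the two cases and uses chi-square and $F$ tail
bounds. More recently, Zhang, Liu and Yang \cite{zhang} allowed heavier-tailed
errors for a criterion based on $\RSS_S/\sigma^2$, with the competing models
divided into three classes.

The closest argument to ours that we know is that of Rahnama Rad \cite{rad}. He
applies the Chernoff bound \cite{chernoff} to $\RSS_{S_0}-\RSS_S$ when
$|S|=|S_0|$, so that no penalty is present, and evaluates it through the
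eigenvalues of $\bm{P}_S-\bm{P}_{S_0}$. In MDL theory, the device of applying
Markov's inequality to a fractional power of a likelihood ratio and summing over
the candidates goes back to Barron and Cover \cite{barron}. The integral we use is,
up to a constant factor, the classical Chernoff coefficient of two normal laws,
and replacing a maximized likelihood by its value at the true parameter is also
standard. Our contribution is to combine these tools so that a single bound covers
every competing model, with the exact penalty and unknown variance
of~(\ref{eqn:mdl}).

\section{Theoretical Properties}
\label{sec:theory}

This section states the theorem and explains its proof. As in \cite{chen} and
\cite{wwl}, the true model has finite size; that is, $|S_0|$ stays bounded as
$n\to\infty$. Fix $k>1$.

\begin{con}
  \label{con:1}
  (Asymptotic identifiability) As $n\to\infty$,
  $$
    \min\left\{\frac{\delta(S)}{\log n}:
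    S\not\supseteq S_0,\ |S|\le k|S_0|\right\}\to\infty .
  $$
\end{con}

In words, a small model that omits a true predictor must miss the mean by a
squared distance much larger than $\log n$.

\begin{thm}[Wei, Wong and Lee]
  \label{thm:1}
  In model~(\ref{model}), let $|S_0|$ be bounded, let $p=O(n^\gamma)$ for a fixed
  $\gamma\ge0$, and let Condition~\ref{con:1} hold. Then, as $n\to\infty$,
  $$
    P\left(\min_{S\ne S_0,\ |S|\le k|S_0|}\MDL(S)>\MDL(S_0)\right)\to1 .
  $$
\end{thm}

We note that the condition printed in \cite{wwl} has $S\ne S_0$ in place of
$S\not\supseteq S_0$. Supersets of $S_0$ have $\delta(S)=0$, so
Condition~\ref{con:1} is the intended version, and it is the one used in their
proof. Theorem~\ref{thm:1} also contains the statement as printed. Indeed, the
printed condition implies Condition~\ref{con:1}. For a sparse model it also forces
$|S_0|+1>k|S_0|$ for large $n$, and hence that $|S_0|$ is bounded.

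The idea of the proof is as follows. Let $\lambda=p\sqrt n$ and
$a=\lambda^{2(|S|-|S_0|)/n}$. Then
\begin{equation}
  \MDL(S)-\MDL(S_0)
  =\frac n2\log\frac{a\,\RSS_S}{\RSS_{S_0}}
  \ \ge\ \frac n2\log\frac{a\,\RSS_S}{\|\eps\|^2},
  \label{eqn:key}
\end{equation}
because $\RSS_{S_0}=\|\eps-\bm{P}_{S_0}\eps\|^2\le\|\eps\|^2$. So $S$ can tie or
beat $S_0$ only if $\|\eps\|^2-a\,\RSS_S\ge0$. This expression contains just one
projection, and in a basis adapted to that projection it is a sum of independent
terms. Markov's inequality then gives
$$
  P\{\MDL(S)\le\MDL(S_0)\}\le C\lambda^{-t|S\triangle S_0|}
$$
for large $n$, where $\triangle$ denotes symmetric difference, $C$ is a constant,
and $t<1$ is chosen so that $p\lambda^{-t}\to0$. Thus every misclassified
predictor, whether added or omitted, costs the same factor $\lambda^{-t}$. The sum
over $S\neq S_0$ is at most $C\{(1+\lambda^{-t})^p-1\}$, which tends to zero. The
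details are in Sections~\ref{app:lemma} and~\ref{app:thm1}.

\section{True Models of Growing Size}
\label{sec:growing}

This section, which is not needed for Theorem~\ref{thm:1}, lets $|S_0|$ grow with
$n$. Condition~\ref{con:1} alone is then too weak: Section~\ref{app:example} gives
an example where it holds and yet the empty model beats the true one.

Luo and Chen \cite{luo} treat the extended BIC in this regime by requiring
$\delta(S)/(|S_0|\log p)\to\infty$. Shen, Pan, Zhu and Zhou \cite{shen}, who study
$L_0$ methods, measure $\delta(S)$ per omitted predictor. Under a condition of the
latter kind, our proof needs only one change.

\begin{thm}
  \label{thm:2}
  In model~(\ref{model}), let $p=O(n^\gamma)$ for a fixed $\gamma\ge0$, and let
  $|S_0|\le K_n=o(n/\log n)$. Suppose that, for all large $n$,
  $$
    \delta(S)\ge16(\gamma+1)^2\sigma^2\,|S_0\setminus S|\log n
    \qquad\text{whenever } |S|\le K_n .
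  $$
  Then, as $n\to\infty$,
  $$
    P\left(\min_{S\ne S_0,\ |S|\le K_n}\MDL(S)>\MDL(S_0)\right)\to1 .
  $$
\end{thm}

\section{Concluding Remarks}
\label{sec:conclude}

The consistency of the MDL criterion~(\ref{eqn:mdl}) follows from completing a
square, Markov's inequality, the inequality of arithmetic and geometric means, and
a union bound. No chi-square tail estimate, law of large numbers or expansion of
the logarithm is required, and underfitting and overfitting are handled by the
same formula. The proof also shows that the error probability is
$O(n^{-1/(4\gamma+4)})$, a rate we have not tried to optimize.

The argument uses the rotation invariance of Gaussian errors. It would be
interesting to find an equally short one for the robust criterion of \cite{wwl},
which is built on Laplace errors.

\appendix

\section{Technical Details}

Dividing $\bm{y}$ by $\sigma$ shifts all the MDL values by the same amount and
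divides $\delta(S)$ by $\sigma^2$. We therefore take $\sigma=1$ throughout. We also
take $n$ larger than the size of every candidate model, so that each $\RSS_S$ is
positive almost surely.

\subsection{A Lemma}
\label{app:lemma}

\begin{lemma}
  \label{lem}
  Let $a>0$, $0<t<1$ and $v=1-t+ta$. If $\bm{P}_S$ has rank $r$, then
  $$
    E\exp\left\{\frac t2\left(\|\eps\|^2-a\,\RSS_S\right)\right\}
    =\left(\frac{v}{1-t}\right)^{r/2}v^{-n/2}
     \exp\left\{-\frac{t(1-t)a}{2v}\,\delta(S)\right\}.
  $$
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $\mathbb{R}^n$ whose first $r$ vectors span the
range of $\bm{P}_S$. Let $Z_i$ and $b_i$ be the coordinates of $\eps$ and
$\bm{\mu}$ in this basis. The $Z_i$ are independent $N(0,1)$ variables, and
$$
  \|\eps\|^2-a\,\RSS_S=\sum_{i\le r}Z_i^2+\sum_{i>r}\left\{Z_i^2-a(Z_i+b_i)^2\right\},
  \qquad \delta(S)=\sum_{i>r}b_i^2 .
$$
Since $(1-t)z^2+ta(z+b)^2=v(z+tab/v)^2+t(1-t)ab^2/v$, for $Z\sim N(0,1)$ we have
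$$
  E\,e^{t\{Z^2-a(Z+b)^2\}/2}
  =\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty} e^{-\{(1-t)z^2+ta(z+b)^2\}/2}\,dz
  =v^{-1/2}e^{-t(1-t)ab^2/(2v)} .
$$
The same calculation with $a=0$ gives $E\,e^{tZ^2/2}=(1-t)^{-1/2}$. Now multiply
over the $n$ coordinates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
\label{app:thm1}

\begin{proof}
Put $\lambda=p\sqrt n$, $t=1-1/(2\gamma+2)$ and $B=\sqrt{2/(1-t)}$. Then
$\log\lambda=O(\log n)$ and
$$
  p\lambda^{-t}=p^{1-t}n^{-t/2}=O\big(n^{-1/(4\gamma+4)}\big)\to0 .
$$
For a model $S$ with $|S|\le k|S_0|$, write
$$
  j=|S\setminus S_0|,\qquad m=|S_0\setminus S|,\qquad
  a=\lambda^{2(j-m)/n},\qquad v=1-t+ta .
$$
Once $n$ is large enough, all these models satisfy
\begin{equation}
  v\le2,\qquad a/v\ge1/2,\qquad (1-t)\,\delta(S)\ge8m\log\lambda .
  \label{eqn:large}
\end{equation}
The first two inequalities hold because $a\to1$ uniformly in $S$. The third is
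trivial for $m=0$, and follows from Condition~\ref{con:1} for $1\le m\le|S_0|$.

The weighted inequality of arithmetic and geometric means gives $v\ge a^t$, so
$v^{-n/2}\le\lambda^{-t(j-m)}$. By~(\ref{eqn:key}), Markov's inequality,
Lemma~\ref{lem} and~(\ref{eqn:large}),
\begin{align}
  P\{\MDL(S)\le\MDL(S_0)\}
  &\le P\left(\|\eps\|^2-a\,\RSS_S\ge0\right)\nonumber\\
  &\le B^r\lambda^{-t(j-m)}e^{-t(1-t)\delta(S)/4}
  \ \le\ B^r\lambda^{-t(j+m)},
  \label{eqn:one}
\end{align}
where $r\le k|S_0|$ is the rank of $\bm{P}_S$. Exactly $\binom p\ell$ subsets of
$\{1,\ldots,p\}$ have $j+m=|S\triangle S_0|=\ell$. Hence the probability that some
candidate $S\ne S_0$ has $\MDL(S)\le\MDL(S_0)$ is at most
\[
  B^{k|S_0|}\sum_{\ell=1}^p\binom p\ell\lambda^{-t\ell}
  =B^{k|S_0|}\left\{(1+\lambda^{-t})^p-1\right\}
  \le B^{k|S_0|}\left\{\exp(p\lambda^{-t})-1\right\}\to0 .
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}
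\label{app:thm2}

\begin{proof}
Keep the notation above, now for $|S|\le K_n$. The inequalities~(\ref{eqn:large})
still hold for large $n$. The first two follow from $\lambda^{K_n/n}\to1$, and the
third from the assumed bound on $\delta(S)$ and $\log\lambda\le(\gamma+1)\log n$.

We show that $B^r$ in~(\ref{eqn:one}) can be replaced by $B^j$. Let $q$ be the rank
of $\bm{P}_{S\cap S_0}$, so that $r-q\le j$. In the proof of Lemma~\ref{lem}, choose
the basis so that its first $q$ vectors span the range of $\bm{P}_{S\cap S_0}$.
This range lies in that of $\bm{P}_{S_0}$, so $\RSS_{S_0}\le\sum_{i>q}Z_i^2$, and we
may use this sum in place of $\|\eps\|^2$. Doing so removes $q$ of the factors
$(1-t)^{-1/2}$. As $v\le\max(a,1)\le\lambda^{2j/n}$, the factor $\{v/(1-t)\}^{r/2}$
in the lemma becomes
$$
  (1-t)^{-(r-q)/2}\,v^{r/2}\le\left\{(1-t)^{-1/2}\lambda^{K_n/n}\right\}^j\le B^j
$$
for large $n$. Therefore $P\{\MDL(S)\le\MDL(S_0)\}\le(B\lambda^{-t})^{j+m}$. Summing
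as before bounds the error probability by $\exp(Bp\lambda^{-t})-1\to0$.
\end{proof}

\subsection{An Example with Unbounded $|S_0|$}
\label{app:example}

Let $p=2n$, $s=\lfloor\sqrt n\rfloor$ and $S_0=\{1,\ldots,s\}$, and let
$\bm{e}_1,\ldots,\bm{e}_n$ be the standard basis of $\mathbb{R}^n$. Take the first
$s$ columns of $\bm{X}$ to be $\bm{e}_1,\ldots,\bm{e}_{s-1}$ and
$\bm{e}_s-\sum_{i<s}\bm{e}_i$, and take the other columns in the span of
$\bm{e}_{s+1},\ldots,\bm{e}_n$. Set $\beta_i=\log n$ for $i\le s$, so that
$\bm{\mu}=(\log n)\bm{e}_s$.

If $S$ omits $s$, its columns are orthogonal to $\bm{e}_s$. If it omits some $i<s$,
they are orthogonal to $\bm{e}_i+\bm{e}_s$. Thus $\delta(S)\ge(\log n)^2/2$ for every
$S\not\supseteq S_0$, and Condition~\ref{con:1} holds.

On the other hand, $\RSS_{S_0}=\sum_{i>s}\varepsilon_i^2=n\{1+o_p(1)\}$, while
$\RSS_\emptyset-\RSS_{S_0}=\sum_{i\le s}y_i^2$ has mean $s+(\log n)^2=O(s)$. Using
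$\log(1+x)\le x$,
$$
  \MDL(\emptyset)-\MDL(S_0)
  \le\frac n2\cdot\frac{\RSS_\emptyset-\RSS_{S_0}}{\RSS_{S_0}}-s\log(p\sqrt n)
  =s\left\{O_p(1)-\log(p\sqrt n)\right\},
$$
which is negative with probability tending to one. So the boundedness of $|S_0|$
cannot simply be dropped from Theorem~\ref{thm:1}.

\end{document}
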